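# The intrinsic graph Laplacian on compact manifolds with kinks: uniform concentration in dimensions two and three, and counterexamples in higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pal and Tewodrose proved that the rescaled intrinsic graph Laplacian with Gaussian kernel converges at fixed points of a manifold with kinks, including corners and cusps. We determine when its concentration around the mean is uniform in the point. We consider compact manifolds, bounded densities, $\mathcal C^1$ functions, and bandwidths $t_n\to0$ with $nt_n^{d/2}/\log n\to\infty$. In dimensions two and three, concentration is uniform however rough the border is. For each $d\ge4$ and each such bandwidth sequence, we construct a flat example on which the pointwise theorem applies everywhere but the uniform error stays bounded away from zero. For $d\ge4$ and borders with modulus of continuity $(\log 1/r)^{-1/\beta}$, the exact condition guaranteeing uniform concentration is $nt_n^{(d+\beta)/2}\to\infty$. We also find the worst-case rate in this class for polynomial bandwidths and $\beta\ne2$.

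## 1. Introduction

Graph Laplacians built from random samples detect the boundary and the singularities of the underlying space, because they are larger there by an order of magnitude [BQWZ, PT]. Since the singular points are not known in advance, one wants to control the sampling error at all points at once. This paper studies whether that is possible on the manifolds with kinks of Pal and Tewodrose [PT]. These spaces are modeled on epigraphs of continuous functions, and their possibly singular boundary is called the *border*.

Let $M$ be a compact connected manifold with kinks of dimension $d\ge2$, with a $\mathcal C^2$ Riemannian metric and intrinsic distance $\rho$. Let $X_1,X_2,\dots$ be independent with a common law $P$ having a bounded density, and let $f\in\mathcal C^1(M)$. **These assumptions are in force throughout.** The intrinsic graph Laplacian and its mean are
$$
L_{n,t}f(x):=\frac1{nt^{d/2+1}}\sum_{i=1}^n e^{-\rho(x,X_i)^2/t}\big(f(x)-f(X_i)\big),\qquad L_tf(x):=\mathbb E\,L_{n,t}f(x).
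$$

Suppose that $x$ is an interior point, a Lipschitz and continuously directionally differentiable (LCDD) border point, or a cusp. For sufficiently regular data and suitable bandwidths, [PT, Theorem 1.3] states that $\sqrt{t_n}L_{n,t_n}f(x)$ converges to a multiple of a generalized normal derivative of $f$. This limit is in general discontinuous in $x$, so only the random part of the error can be uniformly small. We therefore study
$$
\mathcal E_n:=\sup_{x\in M}\sqrt{t_n}\,\big|L_{n,t_n}f(x)-L_{t_n}f(x)\big|
$$
under the usual condition for uniform consistency of kernel estimators,
$$
t_n\to0,\qquad \sigma_n:=\sqrt{\frac{\log n}{nt_n^{d/2}}}\to0. \tag{1.1}
$$
Every bandwidth sequence allowed in [PT, Theorem 1.3] satisfies $nt_n^{(d+1)/2}\to\infty$, and hence (1.1).

On closed submanifolds, Giné and Koltchinskii [GK] obtained a uniform rate for the extrinsic operator which is $O(\sigma_n)$ in our normalization. Guérin, Nguyen and Tran [GNT] extended it to more general kernels. On metric spaces, Dias [Di] proved uniform rates for a fixed kernel, assuming polynomial covering numbers. Divol [Dv] bounded the fluctuations of eigenvalues under very weak regularity. None of these results controls $\mathcal E_n$: the covering numbers of $(M,\rho)$ can grow arbitrarily fast when the border is merely continuous.

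Our first main result is that this does no harm in low dimensions.

**Theorem 1.1.** *Let $d\in\{2,3\}$ and assume (1.1). Then $\mathcal E_n\to0$ almost surely. More precisely, there are constants $C,c>0$ such that, almost surely, for all large $n$,*
$$
\mathcal E_n\le C\big(\sigma_n+e^{-c/t_n}\big)\quad\text{if } d=2,
\qquad
\mathcal E_n\le C\Big(\sigma_n+\frac{\log(nt_n^{3/2})}{(nt_n^{3/2})^{1/2}}+e^{-c/t_n}\Big)\quad\text{if } d=3 .
$$

For $t_n=n^{-a}$ with $0<a<2/d$, this is the rate known on closed manifolds when $d=2$, and is within a factor $\sqrt{\log n}$ of it when $d=3$.

Our second main result shows that from dimension four on, no choice of bandwidths in the range (1.1) works for all manifolds with kinks, however slowly it decreases.

**Theorem 1.2.** *Let $d\ge4$. There is $c_d>0$ with the following property. For every sequence $(t_n)$ satisfying (1.1), there is a compact $d$-dimensional manifold with kinks $M\subset\mathbb R^d$, whose border points are all LCDD except for one cusp, such that for the Euclidean metric, the uniform law and $f(y)=y_d$,*
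$$
\liminf_{n\to\infty}\mathcal E_n\ge c_d\qquad\text{almost surely.}
$$

Every point of this manifold is of a type covered by the pointwise theorem of [PT]. Since $\sqrt t\,L_tf$ is bounded, the sampling error is as large as the border signal itself. The failure occurs at LCDD border points that depend on the sample. It does not occur at the sample points, nor for the extrinsic operator (Remark 4.3).

Our third main result measures the cost of roughness in high dimensions. For $\beta>0$, set
$$
\omega_\beta(r):=\big(\log(e+1/r)\big)^{-1/\beta},\qquad
R_\beta(s):=\begin{cases}s^{-1/2}&\text{if }\beta<2,\\ s^{-1/2}\log(e+s)&\text{if }\beta=2,\\ s^{-1/\beta}&\text{if }\beta>2.\end{cases}
$$
We say that $M$ has an *$\omega_\beta$-border* if the functions whose epigraphs model $M$ can be chosen with modulus of continuity $O(\omega_\beta)$.

**Theorem 1.3.** *Let $d\ge4$ and $\beta>0$, and write $s_n:=nt_n^{(d+\beta)/2}$.*

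*(i) If $M$ has an $\omega_\beta$-border and (1.1) holds, then almost surely, for all large $n$,*
$$\mathcal E_n\le C\big(R_\beta(s_n)+\sigma_n+e^{-c/t_n}\big).$$

*(ii) There is a compact $d$-dimensional manifold with kinks $M_\beta\subset\mathbb R^d$, with an $\omega_\beta$-border that is LCDD except for one cusp, such that the following holds for the Euclidean metric, the uniform law and $f(y)=y_d$. For every sequence satisfying (1.1),*
$$
\mathcal E_n\to0\ \text{ almost surely}\iff s_n\to\infty .
$$
*Moreover, if $\beta\neq2$ and $t_n=n^{-a}$ with $0<a<2/(d+\beta)$, then almost surely, for all large $n$,*
$$
c\,s_n^{-1/\max(2,\beta)}\le\mathcal E_n\le C\,s_n^{-1/\max(2,\beta)} .
$$

In particular, the weakest bandwidth condition in [PT, Theorem 1.3] is exactly the uniform threshold for $\beta=1$, and is insufficient for $\beta>1$. We do not know whether the extra logarithms for $d=3$ and for $\beta=2$ are needed.

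The threshold in the dimension comes from planarity. When $d\ge4$, the border has dimension at least three, so any finite graph can be dug into it as a system of trenches. We use the incidence graph between the elements and the subsets of a finite set. When $d=2$, we adapt the argument by which Chepoi, Estellon and Vaxès [CEV] bounded the VC dimension of balls in planar graphs. See [CGL] for a topological form of that argument, and [BDMMW] for metric balls in other spaces. When $d=3$, curves may pass over one another and the planar argument fails. The new observation is that an epigraph contains the vertical curtain above each of its curves, and this limits the number of overpasses.

Sections 2 and 3 contain the geometric constructions, and Section 4 the probabilistic tools. Sections 5, 6 and 7 prove the three theorems.

## 2. Euclidean models

The letters $C,c$ denote positive constants that may change from line to line. In Sections 2 and 6 they depend only on $d$. Elsewhere they may also depend on $M$, its metric, $P$, $f$ and $\beta$.

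In this section $d\ge4$. We write points of $\mathbb R^d$ as $(u,z)\in\mathbb R^{d-1}\times\mathbb R$, and we set $\operatorname{epi}(\gamma):=\{z\ge\gamma(u)\}$.

### 2.1. Trenches and wells

Fix an integer $N\ge1$ and a number $\ell\in(0,1]$. Set
$$
\tau:=2^{-N-4}\ell,\qquad \eta:=2^{-N}\tau,\qquad \delta:=\eta\tau/10,\qquad H:=3d\ell .
$$
Number the subsets $S\subset\{1,\dots,N\}$ by distinct integers $\alpha_S\in\{1,\dots,2^N\}$. In $\mathbb R^{d-1}$, consider the points
$$
a_S:=-\ell e_1+\alpha_S\eta\, e_2,\qquad q_j:=j\eta\, e_3\quad(0\le j\le N),
$$
which lie on two skew lines. Note that $\alpha_S\eta\le\tau$ and $j\eta\le\tau$. The *edges* are the segments $[a_S,q_j]$ with $j\in S\cup\{0\}$. For $1\le j\le N$, consider the convex polytope
$$
T_j:=q_j+\Big\{u:\ 0\le u_1\le1,\ \ \tfrac{2j-1}{2N}u_1\le u_3\le\tfrac{j}{N}u_1,\ \ |u_i|\le u_1\text{ for }i\ne1,3\Big\}.
$$
Let $K$ be the union of all the edges and all the $T_j$. Let $K^S$ be the union of the edges issued from $a_S$. Let $K_j$ be the union of $T_j$ and the edges ending at $q_j$, where $T_0:=\emptyset$.

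**Lemma 2.1.** *The sets $K^S\cap\{u_1\le-\tau/2\}$ are at mutual distances greater than $2\delta$. So are the sets $K_j\cap\{u_1\ge-\ell+\tau/2\}$.*

*Proof.* On $K^S$ we have $u_2=-\alpha_S\eta u_1/\ell$. These functions of $u_1$ are $1$-Lipschitz, and any two differ by at least $\eta\tau/2$ when $u_1\le-\tau/2$. The mutual distances are therefore at least $\eta\tau/4>2\delta$.

For the second claim, consider the $1$-Lipschitz function
$$
B_j(s):=j\eta\big(1+\min(s,0)/\ell\big)+\tfrac jN\max(s,0).
$$
We have $u_3\le B_j(u_1)$ on $K_j$. For $k>j$, we have $u_3\ge B_j(u_1)+\eta\tau/2$ on $K_k\cap\{u_1\ge-\ell+\tau/2\}$. We conclude as before. ∎

In particular, the $T_j$ are disjoint. Define $\gamma_{N,\ell}:=-\theta-w$, where
$$
\theta(u):=H\Big(1-\frac{\operatorname{dist}(u,K)}{\delta}\Big)_+,\qquad
w(u):=\sum_{j=1}^N\min\big(2,\ 32N\operatorname{dist}(u,\mathbb R^{d-1}\setminus T_j)\big).
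$$
Thus $\theta$ digs trenches of depth $H$ along $K$, and $w$ digs a well under each $T_j$. We have
$$
0\le\theta\le3d\ell,\quad \operatorname{Lip}\theta\le C8^N/\ell,\qquad 0\le w\le2,\quad \operatorname{Lip}w\le32N. \tag{2.1}
$$
The function $\gamma_{N,\ell}$ is negative on $V:=\{\operatorname{dist}(\cdot,K)<\delta\}\subset\{|u|<d\}$ and vanishes elsewhere. It is obtained from convex functions by finitely many linear combinations, minima and maxima, so it has one-sided directional derivatives everywhere.

Set
$$
T_j':=q_j+\Big\{u:\ \tfrac12\le u_1\le\tfrac34,\ \ \big|u_3-\tfrac{4j-1}{4N}u_1\big|\le\tfrac1{32N},\ \ |u_i|\le\tfrac14\text{ for }i\ne1,3\Big\}.
$$
This set is at distance at least $1/(16N)$ from the complement of $T_j$, so $\gamma_{N,\ell}=-H-2$ on it. Finally, define
$$
W_j:=T_j'\times[-H-2,-H-1],\qquad x_S:=(a_S,-H),\qquad o:=(0,-H).
$$
The $x_S$ are boundary points of $\operatorname{epi}(\gamma_{N,\ell})$. The $W_j$ are disjoint subsets of this epigraph, each of volume $2^{-d-3}/N$. For $y\in W_j$,
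$$
1\le o_d-y_d\le2,\qquad 1\le|y-o|\le d. \tag{2.2}
$$

### 2.2. Intrinsic distances

The next proposition says that $x_S$ is closer to the wells indexed by $S$ than to the others.

**Proposition 2.2.** *Let $E\subset\mathbb R^d$ be a closed set that coincides with $\operatorname{epi}(\gamma_{N,\ell})$ inside $\{|u|\le d,\ z\le0\}$. Let $\rho_E$ be the infimum of the lengths of curves in $E$ joining two points. Set $\ell_{S,j}:=\ell$ if $j\in S$ and $\ell_{S,j}:=3\ell$ otherwise. Then for all $S$, all $1\le j\le N$ and all $y\in W_j$,*
$$
\big|\rho_E(x_S,y)-|y-o|-\ell_{S,j}\big|\le2^{-N}.
$$

*Proof.* We show that the error is at most $9\tau$.

**Step 1: upper bound.** Each edge has length at most $\ell+2\tau$ and can be followed at height $-H$. If $j\in S$, follow $[a_S,q_j]$. Otherwise follow three edges, through $a_S$, $q_0$, $a_{\{1,\dots,N\}}$ and $q_j$. The function $\gamma_{N,\ell}$ is convex on $T_j$, so the segment from $(q_j,-H)$ to $y$ lies in $E$. Its length is at most $|y-o|+\tau$. Hence $\rho_E(x_S,y)\le|y-o|+\ell_{S,j}+7\tau$.

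**Step 2: curves that reach height $0$.** Consider such a curve from $x_S$ to $y$, and reflect its initial part across $\{z=0\}$. Its length is then seen to be at least $|(a_S,H)-y|$. By (2.2), the last coordinate of the unit vector $(o-y)/|o-y|$ is at least $1/d$. Therefore
$$
|(a_S,H)-y|\ge|o+2He_d-y|-2\ell\ge|y-o|+2H/d-2\ell=|y-o|+4\ell .
$$

**Step 3: curves that stay below height $0$.** The horizontal projection of such a curve stays in $V$. Let $(u,z)$ be a point of the curve with $u_1=-\tau$. Then $u$ is within $\delta$ of an edge, so $|u|\le4\tau$. Also $z\ge-H>y_d$. Hence
$$
|(u,z)-y|\ge|y-o|-4\tau. \tag{2.3}
$$
The curve needs length at least $\ell-\tau$ to reach such a point. This gives the lower bound when $j\in S$.

Now let $j\notin S$. By Lemma 2.1, a point of $V$ with $u_1\le-\tau$ is within $\delta$ of exactly one set $K^{S'}$. Likewise, a point of $V$ with $u_1\ge-\ell+\tau$ is within $\delta$ of exactly one set $K_k$. Both labels are locally constant where they are defined.

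At the first time when $u_1=-\tau$, the first label is still $S$. The projection is then within $\delta$ of an edge issued from $a_S$, so the second label belongs to $S\cup\{0\}$. At the end of the curve, the second label is $j$. In between, the curve must therefore enter $\{u_1<-\ell+\tau\}$ and then return to $\{u_1=-\tau\}$. By then its length is at least $3\ell-5\tau$, and (2.3) completes the proof. ∎

## 3. Manifolds with kinks

### 3.1. Charts and cells

We recall what we need from [PT]. Each point of a manifold with kinks has a chart, centered at that point, onto a set $\operatorname{epi}(\gamma)\cap\mathbb B_r$, where $\gamma$ is continuous and $\mathbb B_r$ is a Euclidean ball. For an interior point one may take $\gamma\equiv-r$. Transition maps, $\mathcal C^k$ functions and metrics have local extensions of the same regularity to open subsets of $\mathbb R^d$.

A border point is *LCDD* if $\gamma$ can be taken Lipschitz, with one-sided directional derivatives at that point which are continuous in the direction. For a Lipschitz function this continuity is automatic. A border point is a *cusp* if its Bouligand tangent cone is Lebesgue negligible.

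The distance $\rho$ is the infimum of the lengths of Lipschitz curves in $M$. Using $\mathcal C^1$ curves gives the same value, since a curve in an epigraph can be raised slightly and then smoothed. The function $f$ is Lipschitz for $\rho$.

By compactness, fix finitely many charts $\Psi_i$ onto sets $\operatorname{epi}(\gamma_i)\cap\mathbb B_{3r_i}$ such that the sets $\Psi_i^{-1}(\mathbb B_{r_i})$ cover $M$. We may assume that in each chart the metric is comparable to the Euclidean one, and that $f$ is Lipschitz for the Euclidean norm. A *$b$-cell* is a nonempty subset of some $\Psi_i^{-1}(\mathbb B_{r_i})$ whose image has Euclidean diameter at most $b$.

**Lemma 3.1.** *There are $C_0\ge1$ and $b_0\in(0,1]$, with $C_0b_0\le\min_i r_i$, such that the following holds for $0<b\le b_0$.*

*(i) $M$ is covered by at most $Cb^{-d}$ $b$-cells.*

*(ii) For each $b$-cell $B$, the curves of length at most $2b$ starting in $B$ stay in a set $B^*\supset B$ of the same chart, of Euclidean diameter at most $C_0b$. Moreover $P(B^*)\le Cb^d$, and $f$ oscillates by at most $Cb$ on $B^*$.*

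*(iii) If $\omega$ is a common modulus of continuity of the $\gamma_i$ in the charts, then each $b$-cell has $\rho$-diameter at most $C(b+\omega(b))$. In particular, $\rho$ is continuous.*

*Proof.* For (i), use a grid in each chart. For (ii), take for $B^*$ a Euclidean $Cb$-neighborhood of $B$ in the chart, and use the comparability of the metrics. For (iii), join two points $x,y$ of the cell by going up to height $\max(x_d,y_d)+\omega(b)$, then across, then down. This curve lies in the epigraph, and it stays in the chart if $b_0$ is small. ∎

### 3.2. A family of examples

Let $d\ge4$. We place the models of Section 2 on the terraces of a cusp. Define a continuous radial function $\gamma_0$ on $\mathbb R^{d-1}$ as follows:

- $\gamma_0(0)=0$, and $\gamma_0=2^{-k/2}$ on $A_k:=\{2^{-k}\le|u|\le\frac32 2^{-k}\}$ for $k\ge1$;
- $\gamma_0$ is affine in $|u|$ between consecutive annuli, and has slope $1$ in $|u|$ for $|u|\ge3/4$.

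It is $\frac12$-Hölder on bounded sets and comparable to $\sqrt{|u|}$ near $0$.

Set $h_k:=4^{-k}$. Choose $k_0=k_0(d)$ so that, for $k\ge k_0$, we have $(3d+2)h_k\le2^{-k/2-1}$ and $A_k$ contains $k^2$ disjoint closed balls of radius $dh_k$. Call their centers $u_{k,l}$, for $0\le l<k^2$. Given any family $\mathbf N=(N_{k,l})$ of positive integers, set
$$
\gamma(u):=\gamma_0(u)+\sum_{k\ge k_0}\ \sum_{0\le l<k^2}h_k\,\gamma_{N_{k,l},\,2^{-l}}\Big(\frac{u-u_{k,l}}{h_k}\Big),\qquad
M(\mathbf N):=\{(u,z):\gamma(u)\le z\le1\}. \tag{3.1}
$$

**Lemma 3.2.** *$M(\mathbf N)$ is a compact connected manifold with kinks. The origin is a cusp, and all other border points are LCDD. Its volume lies between two positive constants depending only on $d$.*

*Proof.* The summands in (3.1) have disjoint supports, and the sum is locally finite away from $0$. So, away from $0$, the function $\gamma$ is locally Lipschitz and directionally differentiable.

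We also have $\gamma_0/2\le\gamma\le\gamma_0$. This gives continuity at $0$ and the volume bounds. It also shows that $|u|\le Cz^2$ on $M(\mathbf N)$ near the origin, so the tangent cone there is a half-line.

Near a point of height $1$, the set is locally convex with nonempty interior. After a rigid motion it is therefore locally the epigraph of a convex function, and the point is LCDD. Connectedness follows by moving vertically to the top face. ∎

## 4. Concentration estimates

From now on we assume (1.1), take $n$ large, and write $h:=\sqrt{t_n}$. Let $P_n$ be the empirical measure of $X_1,\dots,X_n$. For $x\in M$ and $B\subset M$, set
$$
F_x(y):=e^{-\rho(x,y)^2/h^2}\,\frac{f(x)-f(y)}h,\qquad Z(B):=h^{-d}\sup_{x\in B}|(P_n-P)F_x| .
$$
Then $\mathcal E_n=Z(M)$. By continuity, all suprema over $x$ may be taken over countable sets.

### 4.1. Deviation from the mean

We use Talagrand's inequality [Ta, Theorem 1.4] in the following form. Let $Y=\sup_F\sum_{i\le n}F(X_i)$, where $F$ ranges over a countable class of functions bounded by $a$ in absolute value. If $\mathbb E\sup_F\sum_{i\le n}F(X_i)^2\le v$, then for $s>0$,
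$$
\mathbb P(|Y-\mathbb EY|\ge s)\le C\exp\Big(-\frac{s}{Ca}\log\Big(1+\frac{sa}{v}\Big)\Big), \tag{4.1}
$$
where $C$ is universal.

**Lemma 4.1.** *Suppose that $P(\rho(\cdot,B)\le r)\le C_1r^d$ for all $r\ge h$. Then $P|F_x|\le Ch^d$ for $x\in B$, and*
$$
\mathbb P\big(|Z(B)-\mathbb EZ(B)|\ge C\sigma_n\big)\le Cn^{-3},
$$
*where $C$ depends only on $C_1$, $d$ and the Lipschitz constant of $f$.*

*Proof.* For $x\in B$ we have $|F_x|\le\Phi:=Ce^{-\rho(\cdot,B)^2/(2h^2)}$. Summing over shells of width $h$ gives $P\Phi\le Ch^d$. So (4.1) applies to the functions $\pm(F_x-PF_x)$ with $a=C$ and $v=Cnh^d$.

Take $s=Anh^d\sigma_n$. Since $\sigma_n\le1$, the exponent is at least $cA\log(1+cA)\log n$ in absolute value. It suffices to choose $A$ large. ∎

By Lemma 3.1(ii), the hypothesis holds for all $h$-cells with a common constant.

### 4.2. Reduction to distance functions

For a $b$-cell $B$, consider the class of truncated distance functions
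$$
\mathcal F_{B,b}:=\{\phi_x:x\in B\},\qquad \phi_x:=\min\big(\rho(x,\cdot)/b,\,1\big).
$$
Let $\zeta_0,\zeta_1,\dots$ be independent standard Gaussian variables. Define
$$
\mathcal G_b(m):=\sup_{B}\ \sup_{y_1,\dots,y_m\in M}\ \mathbb E\sup_{x\in B}\sum_{i=1}^m\zeta_i\,\phi_x(y_i),
$$
where $B$ ranges over the $b$-cells. Symmetrization, the Sudakov–Fernique inequality and Dudley's entropy bound are used below in their standard forms [LT].

**Proposition 4.2.** *Let $\psi_n:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Suppose that $\mathcal G_b(m)+\sqrt m\le\psi_n(m)$ for all integers $m\ge1$ and all $b\in[h,b_0]$. Then almost surely, for all large $n$,*
$$
\mathcal E_n\le C\Big(\frac{\psi_n(nh^d)}{nh^d}+\sigma_n+e^{-c/t_n}\Big).
$$

*Proof.* Cover $M$ by at most $Ch^{-d}\le Cn$ $h$-cells. By Lemma 4.1 and the Borel–Cantelli lemma, it is enough to bound $\mathbb EZ(B)$ for each $h$-cell $B$.

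**Step 1: decomposition of the kernel.** The function $\kappa(r):=e^{-r^2}$ satisfies $\kappa(r)=\int_0^\infty(R-r)_+\kappa''(R)\,dR$ for $r\ge0$. With $b=(1+R)h$, this gives
$$
F_x=\int_0^\infty(1+R)^2\kappa''(R)\,G^R_x\,dR,\qquad
G^R_x(y):=\Big(\frac R{1+R}-\phi_x(y)\Big)_+\frac{f(x)-f(y)}b. \tag{4.2}
$$
The function $G_x^R$ vanishes where $\rho(x,\cdot)\ge b$, so $|G_x^R|\le C$. The values of $R$ with $b>b_0$ therefore contribute at most $Ce^{-c/h^2}$ to $Z(B)$.

**Step 2: a fixed scale $b\le b_0$.** View $B$ as a $b$-cell. The functions $G^R_x$ with $x\in B$ vanish outside $B^*$. By symmetrization,
$$
\mathbb E\sup_{x\in B}|(P_n-P)G_x^R|\le\frac Cn\,\mathbb E\sup_{x\in B}|Y_x|,\qquad Y_x:=\sum_{i:\,X_i\in B^*}\zeta_iG_x^R(X_i).
$$
Condition on the sample, and let $m$ be the number of sample points in $B^*$. For $y\in B^*$ and $x,x'\in B$,
$$
|G^R_x(y)-G^R_{x'}(y)|\le C|\phi_x(y)-\phi_{x'}(y)|+|f(x)-f(x')|/b .
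$$
Fix $x_0\in B$. The increments of $Y_x$ are thus dominated in $L^2$ by those of
$$
C\sum_{i:\,X_i\in B^*}\zeta_i\phi_x(X_i)+C\zeta_0\sqrt m\,\frac{f(x)-f(x_0)}b .
$$
The Sudakov–Fernique inequality yields
$$
\mathbb E_\zeta\sup_x|Y_x|\le\mathbb E_\zeta|Y_{x_0}|+2\,\mathbb E_\zeta\sup_xY_x\le C\psi_n(m).
$$
Since $\mathbb Em\le Cnb^d$, concavity gives $\mathbb E\psi_n(m)\le C(1+R)^d\psi_n(nh^d)$. Integrating over $R$ in (4.2) completes the proof. ∎

**Remark 4.3.** For a single point, $\mathbb EZ(\{x\})\le C(nh^d)^{-1/2}$. By Lemma 4.1, the error at any fixed point is almost surely $O(\sigma_n)$, in every dimension. Conditioning on $X_i$ and taking a union bound gives the same estimate simultaneously at $X_1,\dots,X_n$.

On $M(\mathbf N)$, this section also applies with $\rho$ replaced by the Euclidean distance. The class $\mathcal F_{B,b}$ then has uniform $\varepsilon$-nets of size $(C/\varepsilon)^d$, so $\mathcal G_b(m)\le C\sqrt m$. The extrinsic graph Laplacian therefore concentrates uniformly on all our examples.

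## 5. Uniform behavior in dimensions two and three

In this section we prove Theorem 1.1. A set $\{y_1,\dots,y_N\}$ is *$\varepsilon$-shattered* by a class $\mathcal F$ if there are levels $\lambda_1,\dots,\lambda_N$ with the following property: for every $I\subset\{1,\dots,N\}$, some $\phi\in\mathcal F$ satisfies $\phi(y_j)\le\lambda_j$ for $j\in I$ and $\phi(y_j)\ge\lambda_j+\varepsilon$ for $j\notin I$. Let $v(\mathcal F,\varepsilon)$ be the largest size of such a set.

We use two known results.

- **Rudelson–Vershynin** [RV, Theorem 1.2, combined with Dudley's bound]. For any points $y_1,\dots,y_m$,
$$
\mathbb E\sup_{\phi\in\mathcal F}\sum_{i=1}^m\zeta_i\phi(y_i)\le C\sqrt m\int_0^\infty\sqrt{v(\mathcal F,\varepsilon)}\,d\varepsilon . \tag{5.1}
$$
- **Van Kampen–Flores** [Ma, Section 5.1]. For every continuous map from the complete graph on five vertices to $\mathbb R^2$, two edges without a common vertex have intersecting images.

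**Proposition 5.1.** *Let $B$ be a $b$-cell with $b\le b_0$, and let $0<\varepsilon\le1$. Then $v(\mathcal F_{B,b},\varepsilon)\le4$ if $d=2$, and $v(\mathcal F_{B,b},\varepsilon)\le C\varepsilon^{-2}$ if $d=3$.*

*Proof.* Suppose that $y_1,\dots,y_N$ are $\varepsilon$-shattered, with $N\ge5$. The levels satisfy $\lambda_j\le1-\varepsilon$. So for each pair $I\subset\{1,\dots,N\}$ there is $x_I\in B$ with
$$
\rho(x_I,y_j)\le b\lambda_j\quad(j\in I),\qquad \rho(x_I,y_j)\ge b(\lambda_j+\varepsilon)\quad(j\notin I).
$$
For $j\in I$, join $x_I$ to $y_j$ by a curve of length at most $b(\lambda_j+\varepsilon/2)$. These two curves form a curve $\Gamma_I\subset B^*$ of length at most $2b$ between the two points indexed by $I$. We work in the chart containing $B^*$.

**Step 1: disjoint pairs give separated curves.** We claim that
$$
\rho(\Gamma_I,\Gamma_J)\ge\varepsilon b/2\qquad\text{whenever } I\cap J=\emptyset. \tag{5.2}
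$$
Let $p$ lie on the curve from $x_I$ to $y_j$, and $p'$ on the curve from $x_J$ to $y_k$. Exchanging the final parts of these curves gives
$$
b(\lambda_j+\lambda_k+2\varepsilon)\le\rho(x_I,y_k)+\rho(x_J,y_j)\le b(\lambda_j+\lambda_k+\varepsilon)+2\rho(p,p').
$$
This proves (5.2). If $d=2$, it contradicts the van Kampen–Flores theorem, and we are done. From now on $d=3$.

**Step 2: there are many crossings.** Call $\{I,J\}$ a *crossing* if $I\cap J=\emptyset$ and the horizontal projections of $\Gamma_I$ and $\Gamma_J$ meet. By the van Kampen–Flores theorem, every set of five indices contains a crossing. Each crossing involves four indices, so it lies in $N-4$ such sets. As in the classical bound for the crossing number of a complete graph, the number of crossings is at least
$$
\binom N5\Big/(N-4)\ge cN^4 .
$$

**Step 3: few curves pass above a given curve.** Consider the curtain
$$
\Sigma_I:=\{p+se_3:\ p\in\Gamma_I,\ 0\le s\le C_0b\}.
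$$
It lies in the image of the chart, because that image is an epigraph intersected with $\mathbb B_{3r_i}$.

Parametrize $\Gamma_I$ by arc length. The map $(r,s)\mapsto\Gamma_I(r)+se_3$ is defined on a rectangle with sides at most $Cb$. It sends each segment to a curve in $M$ that is at most $C$ times as long, so it is $C$-Lipschitz for the intrinsic distance $\rho$. Hence $\Sigma_I$ is a union of at most $C\varepsilon^{-2}$ pieces of $\rho$-diameter less than $\varepsilon b/2$.

By (5.2), the pairs $J$ for which $\Gamma_J$ meets a given piece intersect one another. There are at most $2N$ of them. So $\Sigma_I$ meets at most $CN\varepsilon^{-2}$ of the curves $\Gamma_J$.

**Step 4: conclusion.** In a crossing, one of the two curves meets the curtain of the other, since $B^*$ has diameter at most $C_0b$. The number of crossings is thus at most $\binom N2CN\varepsilon^{-2}$. Comparing with Step 2 gives $N\le C\varepsilon^{-2}$. ∎

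*Proof of Theorem 1.1.* Apply (5.1) to the restriction of $\mathcal F_{B,b}$ to $\{y_1,\dots,y_m\}$. For this class $v\le m$, and $v=0$ when $\varepsilon>1$. Proposition 5.1 gives $\mathcal G_b(m)\le C\sqrt m$ if $d=2$. If $d=3$, it gives
$$
\mathcal G_b(m)\le C\sqrt m\int_0^1\min(\sqrt m,1/\varepsilon)\,d\varepsilon\le C\sqrt m\,\log(e+m).
$$
The functions $\sqrt m$ and $\sqrt m\log(e+m)$ are concave and nondecreasing. Proposition 4.2 gives the stated bounds, which tend to zero by (1.1). ∎

## 6. Lower bounds in dimension at least four

Let $M=M(\mathbf N)$, let $P$ be uniform, and let $f(y)=y_d$. Define $k=k(n)$ by $h_k\le h<4h_k$.

**Proposition 6.1.** *For each large $n$, fix an integer $l=l(n)$ with $0\le l<k^2$, and set $\ell:=2^{-l}$ and $N:=N_{k,l}$. Then almost surely, for all large $n$,*
$$
\mathcal E_n\ge c\,\ell\Big(1+\frac{nh^d}N\Big)^{-1/2}-C\sigma_n ,
$$
*where $c$ and $C$ depend only on $d$.*

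*Proof.* If $N<\log_2n$, the right side is negative for a suitable $C$. So we may assume that $2^{-N}\le1/n$.

We keep the names $x_S$ and $W_j$ for their images in the copy indexed by $(k,l)$ in (3.1). Set $W:=\bigcup_jW_j$, and let $B$ be the set of all the $x_S$. Then $ch^d/N\le P(W_j)\le Ch^d/N$, and $P(W)\le1/2$ for large $n$.

The set $B$ has Euclidean diameter at most $h$, and $\rho$ dominates the Euclidean distance. Hence Lemma 4.1 applies to $B$. By the Borel–Cantelli lemma, it suffices to prove the lower bound for $\mathbb EZ(B)$.

**Step 1: decomposition of $F_{x_S}$.** Set $\nu:=h_k/h\in(1/4,1]$. For $y\in W$, let $\hat y$ be the corresponding point of the unscaled model. Define
$$
\Phi_s(y):=\nu\,(o_d-\hat y_d)\,e^{-\nu^2(|\hat y-o|+s)^2}\quad\text{for } y\in W,
$$
and $\Phi_s:=0$ outside $W$. By (2.2), the function $\Delta:=\Phi_\ell-\Phi_{3\ell}$ satisfies $c\ell\le\Delta\le C\ell$ on $W$. Proposition 2.2, applied to a translated and dilated copy of $M$, gives
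$$
F_{x_S}=\sum_{j\in S}\Delta1_{W_j}+\Phi_{3\ell}+F_{x_S}1_{M\setminus W}+Q_S,\qquad |Q_S|\le\frac Cn1_W. \tag{6.1}
$$

**Step 2: choice of $S$.** As is usual in lower bounds for shattered sets, we select the wells in which the sample exceeds its mean. Set
$$
\xi_j:=(P_n-P)(\Delta1_{W_j}),\qquad S:=\{j:\xi_j>0\}.
$$
Apply $P_n-P$ to (6.1) and take expectations. The first term gives $\frac12\sum_j\mathbb E|\xi_j|$. The second gives $0$. The fourth gives at most $Ch^d/n$ in absolute value.

For the third term, condition on the indices and positions of the sample points lying in $W$. This determines $S$, and the other points are independent with law $P(\,\cdot\mid M\setminus W)$. The conditional expectation of this term is therefore
$$
\big(P(W)-P_n(W)\big)\,\frac{P(F_{x_S}1_{M\setminus W})}{1-P(W)} .
$$
Since $P|F_{x_S}|\le Ch^d$, its expected absolute value is at most $Ch^d/\sqrt n$. Altogether,
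$$
\mathbb EZ(B)\ge\frac1{2h^d}\sum_{j=1}^N\mathbb E|\xi_j|-\frac C{\sqrt n}. \tag{6.2}
$$

**Step 3: size of the fluctuations.** Set $\mu:=nh^d/N$. The variable $Y:=n\xi_j$ is a sum of $n$ independent centered variables bounded by $C\ell$, and $c\ell^2\mu\le\mathbb EY^2\le C\ell^2\mu$. Hence $\mathbb EY^4\le C\ell^4(\mu^2+\mu)$. By Hölder's inequality,
$$
\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{c\,\ell\mu}{\sqrt{1+\mu}} .
$$
Inserting this in (6.2) gives $\mathbb EZ(B)\ge c\ell(1+\mu)^{-1/2}-C\sigma_n$. ∎

*Proof of Theorem 1.2.* Since $t_n\to0$, each value $k$ is taken by $k(n)$ only finitely often. Choose $\mathbf N$ so that $N_{k,0}\ge n$ whenever $k(n)=k\ge k_0$. By Lemma 3.2, the manifold $M(\mathbf N)$ has the required regularity. Proposition 6.1 with $l=0$ gives $\mathcal E_n\ge c/\sqrt2-C\sigma_n$ for all large $n$, almost surely. ∎

## 7. Refined estimates

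In this section we prove Theorem 1.3.

### 7.1. Upper bound

Suppose that $M$ has an $\omega_\beta$-border. By Lemma 3.1(i) and (iii), for $0<r\le1$ it is covered by at most $\exp(Cr^{-\beta})$ sets of $\rho$-diameter at most $r$. Moreover $\|\phi_x-\phi_{x'}\|_\infty\le\rho(x,x')/b$.

Consequently, for $b\in[h,b_0]$ and $0<s\le1$, the class $\mathcal F_{B,b}$ has a uniform $s$-net of size at most $\exp(C(sh)^{-\beta})$. Dudley's bound, stopped at scale $\varepsilon\in(0,1]$, gives
$$
\mathcal G_b(m)\le C\varepsilon m+C\sqrt m\int_\varepsilon^1(sh)^{-\beta/2}\,ds .
$$
If $\beta<2$, let $\varepsilon\to0$. If $\beta\ge2$, take $\varepsilon=\min\big(1,(mh^\beta)^{-1/\beta}\big)$. In all cases,
$$
\mathcal G_b(m)+\sqrt m\le\psi_n(m):=Cm\,R_\beta(mh^\beta)\qquad(m\ge1).
$$
The function $\psi_n$, extended by $\psi_n(0)=0$, is concave and nondecreasing. Proposition 4.2 proves (i).

### 7.2. The extremal manifold

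Set $N_{k,l}:=\lceil(2^{-l}h_k)^{-\beta}\rceil$ and $M_\beta:=M(\mathbf N)$.

**Lemma 7.1.** *$M_\beta$ has an $\omega_\beta$-border.*

*Proof.* For $A,\Lambda,r>0$, we have
$$
\min(A,\Lambda r)\le CA\,\big(\log(e+\Lambda/A)\big)^{1/\beta}\,\omega_\beta(r). \tag{7.1}
$$
For $r\ge A/\Lambda$, this follows from the monotonicity of $\omega_\beta$. For $r=A/(\Lambda q)$ with $q>1$, use $\log(e+1/r)\le(1+\log q)\log(e+\Lambda/A)$ and $(1+\log q)^{1/\beta}\le Cq$.

Consider the summand of (3.1) indexed by $(k,l)$, and write $\ell=2^{-l}$ and $N=N_{k,l}$. By (2.1) and (7.1), its trench part has modulus at most $\omega_\beta$ times
$$
C\ell h_k\Big(N+\log\frac1{\ell h_k}\Big)^{1/\beta}\le C .
$$
Since $l<k^2$, its well part has modulus at most $\omega_\beta$ times
$$
Ch_k\big(\log(e+N/h_k)\big)^{1/\beta}\le C4^{-k}k^{2/\beta}\le C .
$$
The summands have disjoint supports, so their sum has modulus $C\omega_\beta$. Finally, $\gamma_0$ is Hölder on bounded sets, and the border is Lipschitz near the top face. ∎

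### 7.3. Conclusion

We now prove (ii). If $s_n\to\infty$, then $\mathcal E_n\to0$ almost surely by (i).

Conversely, we have $N_{k,0}\ge h^{-\beta}$ for $k=k(n)$. Proposition 6.1 with $l=0$ then gives, almost surely for all large $n$,
$$
\mathcal E_n\ge c(1+s_n)^{-1/2}-C\sigma_n. \tag{7.2}
$$
If $s_n$ does not tend to infinity, it follows that $\limsup\mathcal E_n>0$ almost surely.

Now let $t_n=n^{-a}$ with $0<a<2/(d+\beta)$. Then $s_n\to\infty$, and both $\sigma_n=h^{\beta/2}s_n^{-1/2}\sqrt{\log n}$ and $e^{-c/t_n}$ are $o(s_n^{-1/2})$. The upper bound follows from (i). For $\beta<2$, the lower bound follows from (7.2).

For $\beta>2$, choose $l$ so that $\ell=2^{-l}$ satisfies $\ell\le s_n^{-1/\beta}<2\ell$. Since $l=O(\log n)$ and $k(n)$ is of order $\log n$, we have $0\le l<k^2$ for large $n$. Moreover,
$$
N_{k,l}\ge(\ell h)^{-\beta}\ge s_nh^{-\beta}=nh^d .
$$
Proposition 6.1 gives $\mathcal E_n\ge cs_n^{-1/\beta}-C\sigma_n$ for all large $n$, almost surely. This completes the proof of Theorem 1.3. ∎
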